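\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newcommand{\bone}{\bm{1}}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\operatorname{err}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Sharp Bound on the Error of the Spectral Median Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median cut of a Fiedler vector is a standard approximation to the
minimum bisection of a graph. Urschel and Zikatanov placed its maximal
additive error, over simple connected graphs of order $n>48$, between
$n^2/384$ and $n^2/2$. We prove that for $n\ge 6$ the maximal error over
all simple connected graphs and all their Fiedler vectors is exactly
$\lfloor (n-2)^2/8\rfloor$. If the most favorable Fiedler vector of each
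graph is used, as in their theorem, the maximal error is within one of this
value for even $n$, and is $n^2/8-\Theta(n)$ for odd $n$. If ties at the
median are broken arbitrarily so as to balance the cut, the error is at most
$n^2/8-n/6$ for all large $n$.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C40, 05C50

\section{Introduction and preliminaries}

The graph bisection problem asks for a division of the vertices of a graph
into two halves joined by as few edges as possible. The problem is NP-hard
\cite{GJS}, and in practice it is solved by heuristics. A widely used one,
spectral bisection, cuts an eigenvector of the second smallest Laplacian
eigenvalue at its median \cite{PSL,CCS}. Urschel and Zikatanov \cite{UZ}
showed that on a graph of order $n$ this cut can exceed the optimum by a
constant multiple of $n^2$ edges. In this paper we show that the correct
constant is $1/8$. More precisely, for $n\ge6$ the largest excess over all
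simple connected graphs and all such eigenvectors is
$\lfloor (n-2)^2/8\rfloor$. For even $n$, choosing the best eigenvector of
each graph lowers this worst case by at most one edge.

We first fix notation. Let $\cG_n$ be the set of simple, connected,
undirected graphs $G=(V,E)$ of order $n$, and let $d_v$ be the degree of
$v\in V$. The Laplacian $L=L(G)$ is the symmetric matrix with
\[
\langle Lf,f\rangle=\sum_{vw\in E}(f_v-f_w)^2,\qquad f\in\R^V .
\]
We write $\bone_W$ for the indicator vector of $W\subset V$, and
$\bone=\bone_V$. The eigenvalues of $L$ are
$0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le n$, and we abbreviate the
algebraic connectivity $\lambda_2$ to $\lambda$. A \emph{Fiedler vector} is
a nonzero $y$ with $Ly=\lambda y$. Every Fiedler vector is orthogonal to
$\bone$, and
\begin{equation}\label{eq:rayleigh}
\langle (L-\lambda I)f,f\rangle\ge0\qquad\text{whenever }
\langle f,\bone\rangle=0 .
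\end{equation}

Let $F(W)$ be the number of edges between $W$ and $W^c$. We call $W$ a
\emph{bisection} if $|W|\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, and we
let $F_*(G)$ be the minimum of $F$ over all bisections. The \emph{level
sets} of a vector $y$ are the sets
\[
S_t(y)=\{v\in V\mid y_v>t\},\qquad t\in\R .
\]
The median $M(y)$ is the middle entry of $y$ in sorted order if $n$ is odd,
and the mean of the two middle entries if $n$ is even. The \emph{median
cut} of a Fiedler vector $y$ is $S_{M(y)}(y)$, and its \emph{error} is
\[
\err(G,y)=F\big(S_{M(y)}(y)\big)-F_*(G).
\]
We say that $y$ has \emph{no ties} if at most one of its entries equals
$M(y)$. The median cut is then a bisection.

In \cite{UZ} the error is written with an absolute value, which has no
effect when the median cut is a bisection. When there are ties, the median
cut may be unbalanced, or even empty, and may cut fewer edges than every
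bisection for that reason alone. We therefore keep the sign. The bisections
obtained by distributing tied vertices between the two sides are treated in
Section~\ref{sec:ties}.

We use three known results.
\begin{enumerate}[(P1)]
\item If $G\in\cG_n$ is not complete, then $\lambda$ is at most the vertex
connectivity of $G$, and hence at most its minimum degree \cite{F1}.
\item If $y$ is a Fiedler vector of $G\in\cG_n$ and $t\le0$, then
$\{v\mid y_v\ge t\}$ induces a connected subgraph \cite{F2}.
\item Let $G$ be the join of graphs $G'$ and $G''$ of orders $n'$ and $n''$.
An eigenvector of $L(G')$ with zero sum and eigenvalue $\mu$, extended by
zeros, is an eigenvector of $L(G)$ with eigenvalue $\mu+n''$, and
symmetrically for $G''$. The two remaining eigenvalues of $L(G)$ are $0$
and $n'+n''$ \cite{Mer}.
\end{enumerate}

Finally, put $\beta_n=\lfloor (n-2)^2/8\rfloor$. We have
$\beta_{2k}=2\lfloor (k-1)^2/4\rfloor$ and $\beta_{2k+1}=k(k-1)/2$, so that
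\begin{equation}\label{eq:beta}
\beta_n=\Big\lfloor\frac{(n_1-1)^2}{4}\Big\rfloor+
\Big\lfloor\frac{(n_2-1)^2}{4}\Big\rfloor
\qquad\text{if } n_1+n_2=n,\quad |n_1-n_2|\le1 .
\end{equation}

\section{Comparison: median cut and optimal bisection}

In this section we bound the error of the median cut from both sides. We
first recall earlier work on the quality of spectral cuts. Spielman and Teng
\cite{ST} proved guarantees for planar graphs of bounded degree. Guattery
and Miller \cite{GM} gave graphs on which the median cut has error linear
in $n$, as well as lower bounds for methods that use several eigenvectors.
Recently Gunluk and Oliveira \cite{GO} obtained polynomial lower bounds on
the approximation ratio for conductance when all eigenvectors of the
normalized Laplacian are used. For the additive error of bisection, the best
result known to us is that of Urschel and Zikatanov
\cite[Theorem 2.3]{UZ}: for $n>48$, the maximal error of the most favorable
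Fiedler vector lies between $n^2/384$ and $n^2/2$. Their construction
in fact gives $n^2/16-n/2$ when $4$ divides $n$.

Our lower bounds come from four graphs, each close to a complete bipartite
graph. Let $n\ge6$ and $k=\lfloor n/2\rfloor$. We list the graphs together
with their spectra.

\begin{enumerate}
\item Let $r=n-k-1\in\{k-1,k\}$. The graph $G_1$ is $K_{r,k+1}$, with
classes $R$ and $U\cup\{p\}$, where $|R|=r$ and $|U|=k$. By (P3), its
Laplacian eigenvalues are $0$, $r$, $k+1$ and $n$. Thus $\lambda=r$, and
\[
y=\bone_U-k\bone_{\{p\}}
\]
is a Fiedler vector. Its median is $1/2$ for even $n$ and $0$ for odd $n$.
In both cases the median cut is the bisection $U$.

\item For even $n$, the graph $G_2$ is obtained from $G_1$ by adding a path
through the vertices of $U$. The subgraph on $U\cup\{p\}$ now has exactly
two components. By (P3), the eigenvalue $\lambda=r$ is simple, with the same
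eigenvector $y$, which has no ties.

\item For odd $n$, start from $K_{k,k}$ with classes $X\cup\{p\}$ and
$Y\cup\{q\}$, and delete the edge $pq$. Vectors with zero sum supported on
$X$ or on $Y$ have Laplacian eigenvalue $k$. On the vectors with values
$(s,\eta,\eta,s)$, respectively $(s,\eta,-\eta,-s)$, on $(p,Y,X,q)$, the
Laplacian acts on $(s,\eta)^T$ by
\[
\begin{pmatrix}k-1&-(k-1)\\-1&1\end{pmatrix},\qquad\text{respectively}\qquad
\begin{pmatrix}k-1&-(k-1)\\-1&2k-1\end{pmatrix}.
\]
The first matrix has eigenvalues $0$ and $k$. The eigenvalues of the second
solve $(k-1-\mu)(2k-1-\mu)=k-1$, so they satisfy $0<\mu_-<k-1$ and
$\mu_+>2k-1$. For $\mu_-$ we may take $s=1$ and $\eta=1/(2k-1-\mu_-)>0$.

The graph $G_3$ is the join of this graph with a single vertex. By (P3),
$\lambda=\mu_-+1$ is simple. The Fiedler vector is positive on
$Y\cup\{p\}$, negative on $X\cup\{q\}$, and zero at the added vertex, so it
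has no ties.

\item For even $n\ge8$, start from $K_{k,k}$ with classes $X\cup\{p_1,p_2\}$
and $Y\cup\{q_1,q_2\}$. Replacing the edges $p_1q_1$, $p_2q_2$ by $p_1p_2$,
$q_1q_2$ gives a connected $k$-regular graph $G_4$. Its adjacency matrix
$kI-L$ annihilates the vectors with zero sum supported on $X$ or on $Y$. It
has eigenvalues $0$ and $-2$ on the span of
$\bone_{\{p_1\}}-\bone_{\{p_2\}}$ and $\bone_{\{q_1\}}-\bone_{\{q_2\}}$. On
the vectors with values $(s,\eta,\eta,s)$, respectively
$(s,\eta,-\eta,-s)$, on $(\{p_1,p_2\},Y,X,\{q_1,q_2\})$, it acts by
\[
\begin{pmatrix}2&k-2\\2&k-2\end{pmatrix},\qquad\text{respectively}\qquad
\begin{pmatrix}0&k-2\\2&-(k-2)\end{pmatrix}.
\]
The first matrix has eigenvalues $k$ and $0$. The second has negative
determinant, and so exactly one positive eigenvalue $\mu$, for which we may
take $s=1$ and $\eta=\mu/(k-2)>0$. Hence $\lambda=k-\mu$ is simple. The
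Fiedler vector is positive on $Y\cup\{p_1,p_2\}$ and negative elsewhere, so
it has no ties.
\end{enumerate}

The Fiedler vector of $G_1$ and $G_2$ has a single negative entry. Graphs
with such a vector were characterized by Kim and Kirkland, and this vector
appears in \cite[Lemma 2.6]{KK}, where the concern is the imbalance of its
sign pattern. Adjusting the order by a vertex adjacent to all others, as in
$G_3$, is a device from \cite{UZ}.

\begin{lemma}\label{lem:examples}
The vector $y=\bone_U-k\bone_{\{p\}}$ satisfies $\err(G_1,y)\ge\beta_n$.
Moreover, for every Fiedler vector $y$ of the graph in question,
\[
\err(G_2,y)\ge\beta_n-1,\qquad
\err(G_3,y)\ge\Big\lfloor\frac{(n-5)^2}{8}\Big\rfloor,\qquad
\err(G_4,y)\ge\Big\lfloor\frac{(n-8)^2}{8}\Big\rfloor .
\]
\end{lemma}

\begin{proof}
Put $h=\lfloor (k-1)/2\rfloor$ and $h'=k-1-h$. In $G_1$, let the bisection
$W$ consist of $p$, $h$ vertices of $U$ and $h'$ vertices of $R$. Then
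\[
F(U)-F(W)=kr-(h+1)(r-h')-(h'+1)h'=h'(r+h-h').
\]
This equals $2hh'=\beta_n$ if $n=2k$, and $h'(2h+1)=k(k-1)/2=\beta_n$ if
$n=2k+1$. In $G_2$, choose $W\cap U$ to be an initial segment of the path.
Then $F(W)$ increases by one and $F(U)$ is unchanged. The only median cuts of
$G_2$ are $U$ and $U^c$, which gives the second bound.

In $G_3$ and $G_4$, let $W$ consist of $\lceil k/2\rceil$ vertices of $Y$
and $\lfloor k/2\rfloor$ vertices of the opposite class, among them $p$,
respectively $p_1$ and $p_2$. In $K_{k,k}$ this set cuts
$\lceil k^2/2\rceil$ edges. In $G_3$ we have $F(W)=\lceil k^2/2\rceil-1+k$,
and both median cuts have $(k-1)^2+k$ edges. The difference is
$\lfloor (k-2)^2/2\rfloor$, where $n=2k+1$. In $G_4$ we have
$F(W)=\lceil k^2/2\rceil-2$, and the median cuts have $(k-2)^2+2$ edges. The
difference is $\lfloor (k-4)^2/2\rfloor$, where $n=2k$.
\end{proof}

We turn to the upper bound. A count of pairs of vertices will show that the
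error is at most about $n^2/8$, less the number of pairs of a certain kind,
which we call defects. The main point is that the eigenvalue equation forces
about $n/2$ defects when the error is close to $n^2/8$.

Let $G\in\cG_n$ be non-complete, let $y$ be a Fiedler vector, let $t\in\R$,
and put $u=y-t\bone$. Let $V=A\cup B$ be any partition with $u\ge0$ on $A$
and $u\le0$ on $B$. Put $\sigma=\bone_A-\bone_B$, so that
$u_v=\sigma_v|u_v|$. Let $V=V_1\cup V_2$ be an optimal bisection, and for
$i=1,2$ set
\[
A_i=A\cap V_i,\quad B_i=B\cap V_i,\qquad
a_i=|A_i|,\quad b_i=|B_i|,\quad n_i=a_i+b_i .
\]
A \emph{defect} is a pair of vertices of one of two kinds:
\begin{itemize}
\item a non-adjacent pair between $A_1$ and $B_1$, or between $A_2$ and $B_2$;
\item an adjacent pair between $A_1$ and $A_2$, or between $B_1$ and $B_2$.
\end{itemize}
Let $D$ be the set of defects. Note that every defect has exactly one vertex
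in $A_1\cup B_2$. We also define
\[
H=L-\lambda I+\bone_{V_1}\bone_{V_1}^T+\bone_{V_2}\bone_{V_2}^T,\qquad
\tau_i=\lambda t+\sum_{v\in V_i}u_v .
\]
Since $\langle y,\bone\rangle=0$, we have
\begin{equation}\label{eq:tau}
\tau_1+\tau_2=(2\lambda-n)t .
\end{equation}
For $g\in\R^V$, we write $gu$ for the entrywise product.

\begin{lemma}\label{lem:defects}
In this setting,
\begin{equation}\label{eq:count}
F(A)-F_*(G)=a_1b_1+a_2b_2-|D| .
\end{equation}
For every $v\in V_i$,
\begin{equation}\label{eq:vertex}
|u_v|\le\sigma_v\tau_i+\sum_{w:\,vw\in D}|u_w| ,
\end{equation}
and for every $g\in\R^V$,
\begin{equation}\label{eq:form}
\langle H(gu),gu\rangle\le\sum_{i=1}^2\tau_i\sum_{v\in V_i}g_v^2u_v
+\sum_{vw\in D}|u_v||u_w|(g_v-g_w)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The edges counted by $F(A)$ but not by $F(V_1)$ are those between $A_i$ and
$B_i$, $i=1,2$. The edges counted by $F(V_1)$ but not by $F(A)$ are those
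between $A_1$ and $A_2$ or between $B_1$ and $B_2$. This gives
\eqref{eq:count}.

From $(L-\lambda I)u=\lambda t\bone$ we get $(Hu)_v=\tau_i$ for $v\in V_i$.
By (P1), $H_{vv}=d_v-\lambda+1\ge1$. For $v\ne w$, the entry $H_{vw}$ is $1$
if $v,w$ are non-adjacent and lie in the same $V_i$, is $-1$ if they are
adjacent and lie in different $V_i$, and is $0$ otherwise. Therefore
\begin{equation}\label{eq:signs}
\sigma_v\sigma_wH_{vw}=-1\quad\text{if }vw\in D,\qquad
\sigma_v\sigma_wH_{vw}\ge0\quad\text{otherwise.}
\end{equation}
Inequality \eqref{eq:vertex} now follows from
\[
\sigma_v\tau_i=\sigma_v(Hu)_v
=H_{vv}|u_v|+\sum_{w\ne v}\sigma_v\sigma_wH_{vw}|u_w| .
\]
Finally, writing $2g_vg_w=g_v^2+g_w^2-(g_v-g_w)^2$ gives
\[
\langle H(gu),gu\rangle=\sum_v g_v^2u_v(Hu)_v
-\sum_{\{v,w\}}H_{vw}u_vu_w(g_v-g_w)^2 ,
\]
where the last sum is over unordered pairs. Together with \eqref{eq:signs},
this proves \eqref{eq:form}.
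\end{proof}

The last identity, and its use with piecewise constant $g$ in the next
proof, come from the proofs of discrete nodal domain theorems
\cite{DR,DGLS}. Here we apply them to the graph of defects rather than to
$G$.

\begin{lemma}\label{lem:upper}
For every $G\in\cG_n$, every Fiedler vector $y$ of $G$ and every $t\in\R$,
\[
F\big(S_t(y)\big)-F_*(G)\le\beta_n .
\]
\end{lemma}

\begin{proof}
If $G$ is complete, the left side is at most $0$, so assume that it is not.
Let $A=S_t(y)$ and $B=A^c$. Increasing $t$ slightly does not change $A$, so
we may assume that $u=y-t\bone$ has no zero entry.

\emph{Case 1: $\tau_1\tau_2\le0$.} After exchanging $V_1$ and $V_2$ if
necessary, $\tau_1\le0\le\tau_2$. For $v\in A_1\cup B_2$, the left side of
\eqref{eq:vertex} is positive and the term $\sigma_v\tau_i$ is not, so $v$
belongs to a defect. Every defect has exactly one vertex in $A_1\cup B_2$,
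and hence $|D|\ge a_1+b_2$. By \eqref{eq:count},
\[
F(A)-F_*(G)\le a_1(b_1-1)+(a_2-1)b_2 .
\]
The $i$th term is a product of two integers with sum $n_i-1$. By
\eqref{eq:beta}, the right side is at most $\beta_n$.

\emph{Case 2: $\tau_1\tau_2>0$.} Replacing $(y,t)$ by $(-y,-t)$ exchanges
$A$ with $B$ and changes the sign of both $\tau_i$. We may therefore assume
that $\tau_1,\tau_2>0$.

We claim that at most one connected component of the graph $(V,D)$ is
contained in $B$. Suppose that there are two. Choose $g\ne0$, constant on
each of them and zero elsewhere, with $\langle gu,\bone\rangle=0$. In
\eqref{eq:form}, the first sum is negative and the second vanishes. Thus
\[
\langle (L-\lambda I)(gu),gu\rangle\le\langle H(gu),gu\rangle<0 ,
\]
which contradicts \eqref{eq:rayleigh} and proves the claim.

Each component $C$ of $(V,D)$ contains at least $|C|-1$ defects. By the
claim,
\begin{equation}\label{eq:components}
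|D|\ge|B|+\sum_C\big(|C\cap A|-1\big)\ge|B|-1 ,
\end{equation}
and so \eqref{eq:count} gives
\begin{equation}\label{eq:plusone}
F(A)-F_*(G)\le(a_1-1)b_1+(a_2-1)b_2+1\le\beta_n+1 .
\end{equation}
It remains to gain one edge. If $b_i>a_i$ for some $i$, then
\[
(a_i-1)b_i=\frac{(n_i-1)^2-(b_i-a_i+1)^2}{4}\le\frac{(n_i-1)^2}{4}-1 ,
\]
so the second inequality in \eqref{eq:plusone} is strict, and we are done.

Otherwise $A_1$ and $A_2$ are nonempty and $|B|\le n/2$. Suppose that no
edge of $G$ joins $A_1$ to $A_2$. Then deleting $B$ disconnects $G$, and
$\lambda\le n/2$ by (P1). As $\tau_1+\tau_2>0$, equation \eqref{eq:tau}
forces $t<0$. But then $A=\{v\mid y_v\ge t\}$ is connected by (P2), a
contradiction. Hence some edge joins $A_1$ to $A_2$. This edge is a defect,
and its component $C$ has $|C\cap A|\ge2$. Thus \eqref{eq:components}
improves to $|D|\ge|B|$, which removes the extra edge from
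\eqref{eq:plusone}.
\end{proof}

Lemmas \ref{lem:examples} and \ref{lem:upper} give the main result. Part
(ii) concerns the quantity estimated in \cite{UZ}.

\begin{theorem}\label{thm:main}
Let $n\ge6$, and let $y$ range over the Fiedler vectors of $G$.
\begin{enumerate}[\rm(i)]
\item The maximal error of the median cut is
\[
\max_{G\in\cG_n}\max_y\,\err(G,y)=\Big\lfloor\frac{(n-2)^2}{8}\Big\rfloor .
\]
\item For the most favorable Fiedler vector,
\begin{align*}
\Big\lfloor\frac{(n-2)^2}{8}\Big\rfloor-1
&\le\max_{G\in\cG_n}\min_y\,\err(G,y)
\le\Big\lfloor\frac{(n-2)^2}{8}\Big\rfloor &&\text{if $n$ is even,}\\
\Big\lfloor\frac{(n-5)^2}{8}\Big\rfloor
&\le\max_{G\in\cG_n}\min_y\,\err(G,y)
\le\Big\lfloor\frac{(n-2)^2}{8}\Big\rfloor &&\text{if $n$ is odd.}
\end{align*}
\item If $n\ge8$ is even, some regular $G\in\cG_n$ has
$\min_y\err(G,y)\ge\lfloor (n-8)^2/8\rfloor$.
\end{enumerate}
The maximum in {\rm(i)} is attained by a median cut that is a bisection. The
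lower bounds in {\rm(ii)} and {\rm(iii)} come from graphs whose algebraic
connectivity is simple and whose Fiedler vector has no ties.
\end{theorem}

\begin{proof}
The upper bounds are Lemma \ref{lem:upper} with $t=M(y)$. The lower bounds
are Lemma \ref{lem:examples}, applied to $G_1$ for (i), to $G_2$ and $G_3$
for (ii), and to $G_4$ for (iii). The last two assertions were checked when
these graphs were defined.
\end{proof}

On a regular graph, the normalized Laplacian is a scalar multiple of $L$.
Part (iii) thus shows that, for even $n$, an error of $n^2/8-O(n)$ persists
when the Laplacian is normalized. In part (ii), we have not decided which of
the two possible values occurs for even $n$, nor found the coefficient of
$n$ for odd $n$.

\section{Comparison: bisections obtained by breaking ties}\label{sec:ties}

Call a bisection $A$ a \emph{spectral bisection} if there is a Fiedler
vector $y$ with $y_v\ge y_w$ for all $v\in A$ and $w\notin A$. This allows
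the vertices tied at the median to be distributed in any way that balances
the cut. Such a set need not be a level set, so Lemma \ref{lem:upper} does
not apply to it. Its error still falls short of $n^2/8$ by a linear term.

\begin{theorem}\label{thm:ties}
For all sufficiently large $n$, every spectral bisection $A$ of every
$G\in\cG_n$ satisfies
\[
F(A)-F_*(G)\le\frac{n^2}{8}-\frac n6 .
\]
Consequently, every rule that assigns a spectral bisection to each graph has
maximal error $n^2/8-\Theta(n)$ over $\cG_n$.
\end{theorem}

\begin{proof}
Suppose that the inequality fails for arbitrarily large $n$, and consider a
counterexample. All implied constants below are absolute. The graph is not
complete. Let $B=A^c$, choose $t$ with $\max_By\le t\le\min_Ay$, and use the
notation of Lemma \ref{lem:defects}. Scale $y$ and $t$ so that
$\sum_v|u_v|=1$. Since $4a_ib_i=n_i^2-(a_i-b_i)^2$ and
$n_1^2+n_2^2\le(n^2+1)/2$, equation \eqref{eq:count} gives
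\[
|D|+\frac{(a_1-b_1)^2+(a_2-b_2)^2}{4}<\frac n6+\frac18 .
\]
In particular $|D|\le n/6+1$, and each of $a_1,a_2,b_1,b_2$ is
$n/4+O(\sqrt n)$.

If $\tau_i\ne0$, then $\sigma_v\tau_i<0$ throughout one of the sets $A_i$,
$B_i$. By \eqref{eq:vertex}, every vertex of that set belongs to a defect,
and no defect lies inside the set. Then $|D|\ge n/4-O(\sqrt n)$, which is
impossible for large $n$. Hence $\tau_1=\tau_2=0$.

Let $x=\bone_{V_1}-\bone_{V_2}$ and $g_v=x_v\sigma_v$, so that $g$ equals $1$
on $A_1\cup B_2$ and $-1$ elsewhere. Put $f=gu$, that is, $f_v=x_v|u_v|$. By
\eqref{eq:rayleigh}, the matrix
\[
Q=L-\lambda I+\frac{\lambda}{n}\bone\bone^T ,
\]
which annihilates $\bone$, is positive semidefinite. We show that $x$ and
$f$ violate the Cauchy--Schwarz inequality for $Q$.

We have $\sum_vg_v|u_v|=\langle x,u\rangle=\tau_1-\tau_2=0$. The weights
$|u_v|$ therefore sum to $1/2$ on $A_1\cup B_2$ and to $1/2$ on its
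complement. Every defect joins these two sets, so \eqref{eq:form} gives
\begin{equation}\label{eq:Hf}
\langle Hf,f\rangle\le4\sum_{vw\in D}|u_v||u_w|\le1 .
\end{equation}
Let $\delta_v$ be the number of defects containing $v$. Distinct vertices
satisfy $\delta_v+\delta_w\le|D|+1$. Applying this to a vertex with the
largest $\delta_v$ in each of the two sets, we obtain
\begin{equation}\label{eq:delta}
2\sum_v\delta_v|u_v|\le|D|+1\le\frac n6+2 .
\end{equation}

Let $c_v$ and $c'_v$ be the numbers of neighbors of $v$ across the cuts
$(A,B)$ and $(V_1,V_2)$, respectively. Then $(L\sigma)_v=2c_v\sigma_v$ and
$(Lx)_v=2c'_vx_v$. Since $n|t|=|\langle u,\bone\rangle|\le1$,
$|\langle\sigma,\bone\rangle|\le1$ and $\lambda\le n$,
\[
2\sum_vc_v|u_v|=\langle L\sigma,u\rangle=\lambda\langle\sigma,y\rangle
=\lambda\big(1+t\langle\sigma,\bone\rangle\big)=\lambda+O(1).
\]
By the definition of a defect, $c_v-c'_v$ equals $b_i-\delta_v$ for
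$v\in A_i$, and $a_i-\delta_v$ for $v\in B_i$. With \eqref{eq:delta}, this
yields
\begin{equation}\label{eq:Lxf}
0\le2\sum_vc'_v|u_v|=\langle Lx,f\rangle\le\lambda-\frac n3+O(\sqrt n).
\end{equation}

We now estimate the three terms of the Cauchy--Schwarz inequality. First,
$\langle x,f\rangle=1$, while $|\langle x,\bone\rangle|\le1$ and
$|\langle f,\bone\rangle|\le1$. Hence \eqref{eq:Lxf} gives
\[
\langle Qx,f\rangle\le-\frac n3+O(\sqrt n).
\]
Second,
$\langle Lx,x\rangle=4F(V_1)\le4(a_1b_2+a_2b_1+|D|)=n^2/2+O(n^{3/2})$, and
$\lambda\ge n/3-O(\sqrt n)$ by \eqref{eq:Lxf}. Thus
\[
0\le\langle Qx,x\rangle\le n\Big(\frac n2-\lambda\Big)+O(n^{3/2})
\le\frac{n^2}{6}+O(n^{3/2}),
\]
and in particular $\lambda\le n/2+O(\sqrt n)$. Third,
$\bone_{V_1}\bone_{V_1}^T+\bone_{V_2}\bone_{V_2}^T
=\frac12(xx^T+\bone\bone^T)$, so \eqref{eq:Hf} gives
\[
\langle Qf,f\rangle=\langle Hf,f\rangle-\frac12
+\Big(\frac\lambda n-\frac12\Big)\langle f,\bone\rangle^2
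\le\frac12+O(n^{-1/2}).
\]
The inequality
$\langle Qx,f\rangle^2\le\langle Qx,x\rangle\langle Qf,f\rangle$ now implies
$n^2/9\le n^2/12+O(n^{3/2})$, which is false for large $n$. This proves the
upper bound.

For the last assertion, note that every spectral bisection of $G_2$ or $G_3$
is a median cut or the complement of one. By Lemma \ref{lem:examples}, its
error is at least $n^2/8-O(n)$.
\end{proof}

\end{document}
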